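\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\ust}{^{\star}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\te}{\theta}
\newcommand{\uh}{\underline{h}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Optimal Regret of Bandits with Dependent Arms:\\ Cluster Size versus Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit with dependent arms, $M$ arms are split into $K$ clusters, and one unknown parameter determines all the reward distributions of a cluster. Singh, Liu, Sun and Shroff gave an $O(K\log T)$ regret bound when the KL-divergences of the arms in a cluster agree within a factor $L$, but their constant grows with the size of the clusters. We determine the optimal finite-time regret of this problem class up to absolute constants. If the gaps are at least $\Delta$, a cluster with $m$ arms and metric dimension $D$ costs $\min\{m\ell,\,L(D+\ell)\}/\Delta$, where $\ell$ is an explicit logarithm of the horizon. If the reward distributions are affine in the parameter, then $D$ can be replaced by $\log(1+m/L)$, even in infinite dimension. One anytime index policy attains these bounds and the corresponding gap-free rates, with no extra logarithmic factor and under weaker assumptions. We prove matching lower bounds for $K\ge2$; the non-affine one requires $L\ge 8$ and $D\gtrsim\log L$. In particular, arms with comparable divergences can be as hard to learn as independent arms for a time that is exponential in $D/m$.
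\end{abstract}

\section{Introduction}
In the multi-armed bandit problem (MABP), a decision maker (DM) repeatedly selects one of $M$ arms and observes a random reward from it \citep{lai,lattimore}. If the arms are unrelated, each must be explored separately. The optimal regret over $T$ rounds then has order $(M/\Delta)\log(e+T\Delta^2/M)$ when the gaps are at least $\Delta\ge\sqrt{M/T}$, and order $\sqrt{MT}$ in the worst case.

Large sets of arms usually contain groups of related ones, such as several doses of one drug or several routes through one link. \citet{singh} model this by dividing the arms into $K$ clusters, each governed by an unknown vector. Their central assumption is that any two arms of a cluster separate any two parameter values equally well, up to a constant factor in KL-divergence. The hope is that a cluster can then be explored at the price of a single arm.

We ask when this hope is justified. The answer depends on the size of the cluster, on the dimension of its parameter, and on whether the reward distributions are affine in that parameter.

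\subsection{Existing Works}
\emph{Bandits with Dependent Arms}: The main theorem of \citet[Theorem 6.1]{singh} states that their policy UCB-D satisfies
\begin{align}\label{eq:old}
\bE R(T)\le\sum_{\cC}\Big(\max_{j\in\cC}\Delta_j\Big)\frac{\kappa\log T}{G_{\cC}^2}.
\end{align}
The sum is over clusters, and $G_{\cC}$ is a KL-separation, recalled in \eqref{eq:G}, which has order $\Delta^2$ for Gaussian rewards. The constant $\kappa$ is at least proportional to the size of the largest cluster. With equal clusters and equal gaps, \eqref{eq:old} thus has order $M\log T/\Delta^3$, apart from model constants. The accompanying lower bound is asymptotic and shows no dependence on cluster size or dimension. A discounted Bayesian version of the model was studied by \citet{pandey}.

\emph{Global and Regional Bandits}: \citet{atan} and \citet{wang} consider a scalar parameter that can be recovered from the mean of any one arm. The trade-off between dimension and cluster size does not arise there.

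\emph{Bandits with Side Observations}: In the model of \citet{mannor}, a pull reveals the rewards of other arms. When it reveals the whole cluster, \citet{chenhe} show that the adversarial minimax regret has order $\sqrt{T\sum_{\cC}\log(1+|\cC|)}$; see \citet{eldowa} for general graphs. Our result for affine clusters gives this rate for stochastic rewards when the divergences are merely comparable within a constant.

\emph{Structured Bandits}: The optimal coefficient of $\log T$ was identified by \citet{graves}. It is attained under regularity conditions by \citet{combes} and \citet{dong}, and \citet{wagenmaker} study the time needed to approach it. The decision-estimation coefficient gives general finite-time bounds \citep{foster21}. Its upper and lower bounds differ by the estimation complexity of the whole class, which here grows with both $K$ and the dimension. For convex classes this factor can be reduced to $\log M$ \citep{foster22}, and the remaining gap is polynomial \citep{chenfoster}. To our knowledge, none of these results gives matching finite-time bounds for dependent arms.

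\subsection{Our Contributions}
\begin{itemize}
\item We give an anytime policy for which a cluster $\cC$ with gap $\Delta$ contributes
\[
\frac1\Delta\min\big\{|\cC|\,\ell,\ \Lambda(D+\ell)\big\}
\]
to the regret, up to an absolute constant (Theorem~\ref{th:main}). Here $\Lambda$ plays the role of $L$, and $\ell=\log(e+T\Delta^2/Q)$, where $Q$ is an effective number of arms. The gap-free regret is $O(\sqrt{QT})$.
\item For affine clusters, $D$ can be replaced by $\log(1+|\cC|/\Lambda)$. This needs no bound on the dimension and no smoothness.
\item We prove matching lower bounds (Theorem~\ref{th:lower} and Corollary~\ref{cor:opt}). They hold inside the class of \citet{singh}, so their assumptions permit no $O(K\log T)$ bound that is uniform in both cluster size and dimension.
\item On every instance covered by \eqref{eq:old}, the same policy replaces $G_{\cC}^2$ by $G_{\cC}$, removes the cluster size from the coefficient of $\log T$, and has bounded regret in the optimal cluster (Corollary~\ref{cor:old}).
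\end{itemize}
Several ingredients are borrowed. The confidence levels follow MOSS \citep{audibert,degenne}. The robust tests and the metric dimension go back to \citet{lecam} and \citet{birge06}, and we use the test function of \citet{baraud}. The tests between convex sets follow \citet{birge84} and \citet{juditsky}. The argument for bounded regret is in the spirit of \citet{munos}. The lower bound combines the usual change of measure \citep{garivier} with the soft-covering idea of \citet{wyner}.

\section{Problem Studied}
The arms $1,\dots,M$ are partitioned into $K$ known clusters. Cluster $\cC$ has an unknown parameter $\te\ust_{\cC}$ in a known set $\Theta_{\cC}$. Each pull of an arm $i\in\cC$ returns an independent reward with density $f_i(\cdot,\te\ust_{\cC})$. The functions $f_i$ are known, and densities are taken with respect to a fixed probability measure $\nu$ on $\bR$. We call the known objects a \emph{model}, and a choice of the true parameters an \emph{instance}.

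At time $t$ the DM plays arm $u(t)$ and observes $y(t)$. Let $N_i(t)$ and $N_{\cC}(t)$ count the plays of arm $i$ and of cluster $\cC$ in the first $t$ rounds. Write $\mu_i(\te)$ for the mean of $f_i(\cdot,\te)$ and $\mu_i$ for its true value. With $\mu\ust:=\max_i\mu_i$ and $\Delta_i:=\mu\ust-\mu_i$, the regret is $R(T):=\sum_i\Delta_iN_i(T)$.

\subsection{Notation}
We fix an optimal arm $i\ust$ and call its cluster $\cC\ust$. The smallest positive gap is $\Delta_{\min}$, and the smallest positive gap in $\cC$ is $\Delta_{\cC}$. Clusters with no sub-optimal arm are omitted from sums involving $\Delta_{\cC}$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$.

The Hellinger distance is $h(p,q):=\|\sqrt p-\sqrt q\|_{L^2(\nu)}$. We let $h_i(\te,\te')$ and $KL_i(\te\|\te')$ be the Hellinger distance and the KL-divergence between $f_i(\cdot,\te)$ and $f_i(\cdot,\te')$, and we put $\uh_{\cC}:=\min_{i\in\cC}h_i$.

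\subsection{Assumptions}
\begin{assumption}\label{as:1}
For all $i$ and $\te$, we have $\mu_i(\te)\in[0,1]$, and a reward $y\sim f_i(\cdot,\te)$ satisfies $\bE e^{\lambda(y-\mu_i(\te))}\le e^{\lambda^2/2}$ for all $\lambda\in\bR$. Each cluster has a constant $\Lambda_{\cC}\ge1$ such that
\begin{align}\label{eq:Lambda}
|\mu_i(\te)-\mu_i(\te')|^2\le\Lambda_{\cC}\,\uh_{\cC}(\te,\te')^2\qquad\text{for all } i\in\cC,\ \te,\te'\in\Theta_{\cC}.
\end{align}
\end{assumption}
Thus a change in the mean of one arm is visible in the distribution of every other arm of its cluster. The next assumption only names a dimension, since the value $\infty$ is allowed.

\begin{assumption}\label{as:2}
Each cluster has a non-increasing function $D_{\cC}:(0,\infty)\to[1,\infty]$ with the following property. If $D_{\cC}(x)<\infty$ and $r:=x/(40\sqrt{\Lambda_{\cC}})$, there are a finite set $\cN_x\subset\Theta_{\cC}$ and a map $a_x:\Theta_{\cC}\to\cN_x$ such that
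\begin{enumerate}
\item $h_i(\te,a_x(\te))\le r$ for all $i\in\cC$ and $\te\in\Theta_{\cC}$;
\item $|\{b\in\cN_x:\uh_{\cC}(a,b)\le kr\}|\le\exp(k^2D_{\cC}(x))$ for all $a\in\cN_x$ and all integers $k\ge1$.
\end{enumerate}
\end{assumption}

\begin{definition}[Cost of a Cluster]
A cluster may be declared \emph{affine} if $\Theta_{\cC}$ is convex and $\te\mapsto f_i(\cdot,\te)$ is affine for each $i\in\cC$. Put $H_{\cC}(x):=\min\{D_{\cC}(x),\log(1+|\cC|/\Lambda_{\cC})\}$ for such a cluster, and $H_{\cC}(x):=D_{\cC}(x)$ for any other. Define
\begin{align*}
w_{\cC}(x,\ell)&:=\min\big\{|\cC|\,\ell,\ \Lambda_{\cC}(H_{\cC}(x)+\ell)\big\},& Q(x)&:=\sum_{\cC}w_{\cC}(x,1),\\
\ell_T(x)&:=\log\Big(e+\frac{Tx^2}{Q(x)}\Big),& U_T(x)&:=\frac1x\sum_{\cC}w_{\cC}(x,\ell_T(x)).
\end{align*}
If the functions $D_{\cC}$ are constant, we write $w_{\cC}(\ell)$ and $Q$.
\end{definition}
The effective number of arms satisfies $K\le Q(x)\le M$. The function $w_{\cC}$ is non-increasing in $x$. It is increasing and concave in $\ell$, and it vanishes at $\ell=0$. Hence, for $\ell\ge1$ and $s\ge0$,
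\begin{align}\label{eq:concave}
w_{\cC}(x,\ell+s)\le w_{\cC}(x,\ell)+s\,w_{\cC}(x,1),\qquad w_{\cC}(x,\ell)\le\ell\,w_{\cC}(x,1).
\end{align}

\subsection{Comparing our Assumptions with \citet{singh}}
\citet{singh} take a common bounded set $\Theta\subset\bR^d$ and sub-Gaussian rewards.\footnote{We read their sub-Gaussian condition in the usual way, for centered rewards and every allowable parameter. Their assumptions make the means bounded, so a change of units gives the first sentence of Assumption~\ref{as:1}.} They assume $KL_j\ge\ell b_{(j,i)}KL_i$ within each cluster, for positive constants $\ell b_{(j,i)}$. Equivalently, for some $L\ge1$,
\begin{align}\label{eq:L}
KL_i(\te\|\te')\le L\cdot KL_j(\te\|\te')\qquad\text{for all } i,j\in\cC \text{ and all }\te,\te'.
\end{align}
They also assume that the log-likelihoods are Lipschitz:
\begin{align}\label{eq:lip}
\Big|\log\frac{f_i(y,\te)}{f_i(y,\te')}\Big|\le L_f\|\te-\te'\|.
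\end{align}
We set $\rho:=L_f\operatorname{diam}(\Theta)$. We do not need their further assumption that the divergences are nearly symmetric. The separation in \eqref{eq:old} is
\begin{align}\label{eq:G}
G_{\cC}:=\min_{j\in\cC,\,j\ne i\ust}\Big(\min_{k\in\cC}\ell b_{(k,j)}\Big)\inf\big\{KL_j(\te\|\te'):|\mu_j(\te)-\mu_j(\te')|\ge\Delta_j/2\big\}.
\end{align}
The following lemma, proved in Appendix~\ref{app:aux}, shows that their assumptions imply ours.

\begin{lemma}\label{lem:compare}
Suppose that the first sentence of Assumption~\ref{as:1} and \eqref{eq:L} hold.
\begin{enumerate}
\item Under \eqref{eq:lip}, we have $KL_i\le(2+\rho)h_i^2$, and we may take $\Lambda_{\cC}=2L(2+\rho)$ and $D_{\cC}(x)=d\log(e+40\rho\sqrt{\Lambda_{\cC}}/x)$.
\item For an affine cluster we may take $\Lambda_{\cC}=8L$, without assuming \eqref{eq:lip}.
\end{enumerate}
\end{lemma}

\emph{Example 1: Regular Families.} Let $\Theta_{\cC}\subset\bR^d$ be bounded, with $c_1\|\te-\te'\|\le h_i(\te,\te')\le c_2\|\te-\te'\|$ for all $i\in\cC$. This covers unit-variance Gaussian arms whose means are non-zero multiples of a bounded scalar. Take $\cN_x$ to be a maximal $(r/c_2)$-separated set. By comparing volumes, the set in Assumption~\ref{as:2}.2 has at most $(1+2kc_2/c_1)^d$ points. We may therefore take $D_{\cC}=d\log(1+2c_2/c_1)$ at every scale.

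\emph{Example 2: Linear Outcome Probabilities.} Let the vector of outcome probabilities of arm $i$ be $A_i\te$, where $A_i$ is known and $\te$ lies in a convex set. This is the setting of the second example of \citet{singh}. The cluster is affine. Under \eqref{eq:L}, its cost is bounded in terms of $|\cC|$, $L$ and $\ell$ alone, whatever the number of outcomes and the dimension of $\te$.

\section{Lower Bound on Regret}
A \emph{specification} of a cluster consists of its size and one of the following:
\begin{itemize}
\item[(G)] constants $\Lambda_{\cC}\ge4$ and $D_{\cC}\ge\max\{40,4\log\Lambda_{\cC}\}$, with $H_{\cC}=D_{\cC}$;
\item[(A)] a constant $\Lambda_{\cC}\ge1$ and the requirement that the cluster be affine, with $D_{\cC}=\infty$ and $H_{\cC}=\log(1+|\cC|/\Lambda_{\cC})$.
\end{itemize}
The next result shows that every sub-optimal cluster must be paid for in full. It applies to randomized policies that know the model and the horizon. The proof is in Appendix~\ref{app:lower}.

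\begin{theorem}\label{th:lower}
Fix specifications for $K\ge2$ clusters, one cluster $\cC_0$, and numbers $\delta_{\cC}\in(0,1/4]$ for $\cC\ne\cC_0$. There are a model meeting the specifications and finite sets of instances $\cI_0\subset\cI$ with the following properties. Every instance in $\cI$ has a unique optimal arm and $\Delta_{\min}\ge\min_{\cC}\delta_{\cC}$. On $\cI_0$, all arms of a cluster $\cC\ne\cC_0$ have gap $\delta_{\cC}$. If a policy has $\bE R(T)\le\bar R$ on all of $\cI$, and $T\delta_{\cC}\ge64\bar R>0$, then
\begin{align}\label{eq:lowerN}
\bE_0N_{\cC}(T)\gtrsim\frac{1}{\delta_{\cC}^2}\,w_{\cC}\Big(\log\frac{T\delta_{\cC}}{\bar R}\Big),
\end{align}
where $\bE_0$ includes a uniform average over $\cI_0$.

Consequently, if $\sqrt{Q/T}\le\Delta\le1/4$, there is a model meeting the specifications in which every policy has $\bE R(T)\gtrsim U_T(\Delta)$ on some instance with $\Delta_{\min}\ge\Delta$.

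In these models, a cluster $\cC\neq\cC_0$ of type \textup{(G)} satisfies \eqref{eq:L} with $L=2\Lambda_{\cC}$. It has at most $e^{D_{\cC}}$ parameter values, symmetric divergences, and log-likelihood ratios bounded by $9\delta_{\cC}$. A cluster of type \textup{(A)} satisfies \eqref{eq:L} with $L=\Lambda_{\cC}$.
\end{theorem}

In case (G), every reward carries a noisy symbol of a codeword, and the codeword determines the best arm. Any two codewords can be told apart from any arm, which gives \eqref{eq:L}. However, each arm is represented by exponentially many codewords. The symbols therefore say almost nothing about the best arm until about $\Lambda_{\cC}D_{\cC}/\delta_{\cC}^2$ of them have been seen.

\section{Multiscale Upper Confidence Bounds for Dependent Arms (MUCB-D)}
The policy tests each parameter value at the \emph{scales} $x\in\{4,2,1,\frac12,\dots\}$. A value that fails a test is kept, but its mean is discounted in proportion to the scale of that test. An error at a fine scale is then cheap, so fine scales can use low confidence levels.

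Fix an arm $i\in\cC$, a scale $x$ and $\te\in\Theta_{\cC}$. We use up to three statistics, and suppress $i$ and $x$ in their notation. The first uses only the rewards of arm $i$:
\[
Z^{\rm own}_t(\te):=\sum_{s\le t:\,u(s)=i}\Big[\frac x4\big(\mu_i(\te)-y(s)\big)-\frac{x^2}{32}\Big].
\]

The second is used if $D_{\cC}(x)<\infty$. Take $r$ and $\cN_x$ from Assumption~\ref{as:2}. For $a,b\in\cN_x$, put $k(a,b):=\max\{1,\lceil\uh_{\cC}(a,b)/r\rceil\}$ and, with $0/0:=0$,
\begin{align*}
\zeta_j(y;a,b)&:=\frac{\sqrt{f_j(y,b)}-\sqrt{f_j(y,a)}}{\sqrt{f_j(y,b)}+\sqrt{f_j(y,a)}},\\
V_t(a,b)&:=\sum_{s\le t:\,u(s)\in\cC}\Big[\frac{\zeta_{u(s)}(y(s);a,b)}{16}+\frac{\uh_{\cC}(a,b)^2-9r^2}{128}\Big],\\
Z^{\rm net}_t(\te)&:=\max_{b\in\cN_x}\big[V_t(a_x(\te),b)-2D_{\cC}(x)\,k(a_x(\te),b)^2\big].
\end{align*}

The third is used if $\cC$ is affine. For an integer $k$, consider the convex sets $A_k:=\{\te:\mu_i(\te)\ge kx/8\}$ and $B_k:=\{\te:\mu_i(\te)\le(k-1)x/8\}$. By \eqref{eq:Lambda}, we have $h_j^2\ge x^2/(64\Lambda_{\cC})$ between these sets for every $j\in\cC$. If both are non-empty, Lemma~\ref{lem:convex} gives functions $g_{k,j}$ such that
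\begin{align}\label{eq:g}
\sup_{\te\in A_k}\int e^{g_{k,j}}f_j(\cdot,\te)\,d\nu\le1,\qquad
\sup_{\te\in B_k}\int e^{-g_{k,j}}f_j(\cdot,\te)\,d\nu\le\exp\Big(-\frac{x^2}{256\Lambda_{\cC}}\Big).
\end{align}
Otherwise put $g_{k,j}:=0$. With $k(\te):=\lfloor8\mu_i(\te)/x\rfloor$, define
\[
Z^{\rm aff}_t(\te):=\sum_{s\le t:\,u(s)\in\cC}g_{k(\te),u(s)}(y(s)).
\]

Let $\tau_x:=Q(x)/x^2$. In round $t$, we say that $\te$ is \emph{rejected for arm $i$ at scale $x$} if $t\le\tau_x$, or if one of the statistics in use satisfies $Z_{t-1}(\te)>2\log(t/\tau_x)$. Let $X_{i,t}(\te)$ be the largest scale at which this happens. It exists because $t\le\tau_x$ for all small $x$. The index of arm $i\in\cC$ is
\begin{align}\label{eq:index}
uc_i(t):=\sup_{\te\in\Theta_{\cC}}\Big[\mu_i(\te)-\frac12X_{i,t}(\te)\Big].
\end{align}

\begin{algorithm}[h]
\caption{MUCB-D}
\begin{algorithmic}
\For{$t=1,2,\dots$}
\State Evaluate the statistics at the finitely many scales with $\tau_x<t$.
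\State Play the lowest-numbered arm that maximizes \eqref{eq:index}.
\EndFor
\end{algorithmic}
\end{algorithm}

The policy knows neither the horizon nor the gaps, and it need not try every arm.

\section{Concentration Results for the Test Statistics}
Call $\te$ an \emph{$x$-witness} for arm $i$ if $x/4\le\mu_i(\te)-\mu_i<x/2$. The next theorem says that the true parameter is rarely rejected, and that all witnesses are rejected once there are enough samples. It holds for every sampling rule and is proved in Appendix~\ref{app:conc}.

\begin{theorem}\label{th:conc}
Fix a cluster $\cC$ and a scale $x$. For each $i\in\cC$, each statistic in use satisfies
\begin{align}\label{eq:valid}
\bP\Big(\sup_tZ_t(\te\ust_{\cC})>z\Big)\le e^{-z},\qquad z\ge0.
\end{align}
Moreover, there are non-negative random variables $Y_{\cC}$ and $Y_i,Y_i'$ \textup{(}$i\in\cC$\textup{)}, each exceeding $z$ with probability at most $3e^{-z}$, such that the following hold for all $t$, all $\beta\ge0$, all $i\in\cC$ and all $x$-witnesses $\te$ for $i$:
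\begin{align}
Z^{\rm own}_t(\te)\le\beta&\ \Longrightarrow\ N_i(t)\le\frac{64(\beta+2Y_i)}{x^2},\label{eq:own}\\
Z^{\rm net}_t(\te)\le\beta&\ \Longrightarrow\ N_{\cC}(t)\le\frac{450D_{\cC}(x)}{r^2}+\frac{120(\beta+Y_{\cC})}{\uh_{\cC}(\te\ust_{\cC},\te)^2},\label{eq:net}\\
Z^{\rm aff}_t(\te)\le\beta&\ \Longrightarrow\ N_{\cC}(t)\le\frac{256\Lambda_{\cC}(\beta+Y_i')}{x^2}.\label{eq:aff}
\end{align}
\end{theorem}

\section{Regret Analysis}
We charge each sub-optimal play to a scale. Put $X\ust_t:=X_{i\ust,t}(\te\ust_{\cC\ust})$, and let $I_x$ be the total number of rounds $t\ge 1$ with $X\ust_t=x$. Let $J_{\cC,x}(T)$ be the number of rounds $t\le T$ in which $u(t)\in\cC$ and some $x$-witness for $u(t)$ is not rejected for $u(t)$ at scale $x$. The following lemma is proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
MUCB-D has the following properties.
\begin{enumerate}
\item If $u(t)=i$ and $X\ust_t<\gamma\le\Delta_i$, then there are a scale $x>\Delta_i$ and an $x$-witness $\te$ for $i$ such that $\mu_i(\te)>\mu\ust-\gamma/2$ and $\te$ is not rejected for $i$ at scale $x$ in round $t$.
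\item $\bE I_x\le7Q(x)/x^2$.
\item $\bE J_{\cC,x}(T)\lesssim w_{\cC}(x,\ell_T(x))/x^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, MUCB-D satisfies the following on every instance and for every $T$.
\begin{enumerate}
\item[(a)] We have $\bE R(T)\lesssim U_T(\Delta)$ for every $\Delta\in(0,\Delta_{\min}]$, and also
\[
\bE R(T)\lesssim\frac{Q(\Delta_{\min})}{\Delta_{\min}}+\sum_{\cC}\frac{\min\big\{|\cC|\,\ell_T(\Delta_{\cC}),\ \Lambda_{\cC}\big(H_{\cC}(\Delta_{\cC})+\ell_T(\Delta_{\cC})\big)\big\}}{\Delta_{\cC}}.
\]
\item[(b)] We have $\bE R(T)\lesssim T\epsilon$ for every $\epsilon>0$ with $T\epsilon^2\ge Q(\epsilon)$. If $Q$ is constant, this gives $\bE R(T)\lesssim\sqrt{QT}$.
\item[(c)] Suppose that all the functions $D_{\cC}$ are finite. For $0<\gamma\le\Delta_{\min}/2$, let $\Gamma_{\cC}(\gamma)$ be the infimum of $\uh_{\cC}(\te\ust_{\cC},\te)^2$ over those $\te$ for which $\mu_i(\te)\ge\mu\ust-\gamma$ for some sub-optimal $i\in\cC$. Then
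\[
\bE\sum_{i\in\cC:\,\Delta_i>0}N_i(T)\le\frac{240\log T}{\Gamma_{\cC}(\gamma)}+O(1),
\]
where the last term does not depend on $T$. If $\cC$ contains all the optimal arms, the left side is bounded in $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\gamma>0$, and let $R_\gamma$ be the regret due to arms with gap at least $\gamma$. For each cluster, choose $\gamma_{\cC}\ge\gamma$ no larger than the gap of any such arm in $\cC$. By Lemma~\ref{lem:count}.1, a play of a sub-optimal arm $i\in\cC$ is counted by $I_x$ or by $J_{\cC,x}(T)$ for some scale $x\ge\Delta_i$. The other two parts of the lemma then give
\[
\bE R_\gamma\lesssim\sum_{x\ge\gamma}\frac{Q(x)}x+\sum_{\cC}\sum_{x\ge\gamma_{\cC}}\frac{w_{\cC}(x,\ell_T(x))}x .
\]
For $x\ge\gamma_{\cC}$ we have $\ell_T(x)\le\ell_T(\gamma_{\cC})+2\log(x/\gamma_{\cC})+\log(Q(\gamma)/Q(x))$. Hence, by \eqref{eq:concave},
\[
w_{\cC}(x,\ell_T(x))\le\Big(1+2\log\frac x{\gamma_{\cC}}\Big)w_{\cC}(\gamma_{\cC},\ell_T(\gamma_{\cC}))+w_{\cC}(x,1)\log\frac{Q(\gamma)}{Q(x)}.
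\]
The last terms add up over the clusters to at most $Q(x)\log(Q(\gamma)/Q(x))\le Q(\gamma)$. Summing over the dyadic scales, we obtain
\begin{align}\label{eq:Rgamma}
\bE R_\gamma\lesssim\frac{Q(\gamma)}\gamma+\sum_{\cC}\frac{w_{\cC}(\gamma_{\cC},\ell_T(\gamma_{\cC}))}{\gamma_{\cC}}.
\end{align}
The choice $\gamma_{\cC}=\gamma$ gives $\bE R_\gamma\lesssim U_T(\gamma)$, and so the first claim in (a). The choice $\gamma=\Delta_{\min}$, $\gamma_{\cC}=\Delta_{\cC}$ gives the second. For (b), we use $R(T)\le T\epsilon+R_\epsilon$ and $U_T(\epsilon)\le Q(\epsilon)\ell_T(\epsilon)/\epsilon\le2T\epsilon$.

For (c), call a round \emph{regular} if $X\ust_t<\gamma$. The number of other rounds is $\sum_{x\ge\gamma}I_x$, which is integrable. Suppose that a sub-optimal arm of $\cC$ is played in a regular round $t$. Lemma~\ref{lem:count}.1 gives an unrejected witness $\te$ at one of the finitely many scales above $\Delta_{\min}$, and $\uh_{\cC}(\te\ust_{\cC},\te)^2\ge\Gamma_{\cC}(\gamma)$. Note that $\Gamma_{\cC}(\gamma)>0$ by \eqref{eq:Lambda}. Since $\tau_x\ge1/16$, we may apply \eqref{eq:net} with $\beta=2\log(16t)$ to get
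\begin{align}\label{eq:path}
N_{\cC}(t-1)\le\frac{240\log t}{\Gamma_{\cC}(\gamma)}+W_{\cC},
\end{align}
where $W_{\cC}$ is integrable and does not depend on $t$. Each such round increases $N_{\cC}$ by one, which proves the first claim.

It also follows that the number of sub-optimal plays up to any time $t$ is at most $c\log t+W$, with $c$ constant and $W$ integrable. If $\cC$ contains all the optimal arms, then $N_{\cC}(t-1)\ge t-1-c\log t-W$. In that case \eqref{eq:path} forces $t\le c'+2(W+W_{\cC})$ for a constant $c'$. This proves the second claim.
\end{proof}

We first compare the theorem with \eqref{eq:old} on a fixed instance.

\begin{corollary}\label{cor:old}
Under the assumptions of \citet{singh}, on any instance with a unique optimal arm, MUCB-D satisfies
\[
\bE R(T)\le\sum_{\cC\ne\cC\ust}\Big(\max_{j\in\cC}\Delta_j\Big)\frac{240(2+\rho)\log T}{G_{\cC}}+O(1).
\]
\end{corollary}
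\begin{proof}
Take $\gamma=\Delta_{\min}/2$. If $j\in\cC$ is sub-optimal and $\mu_j(\te)\ge\mu\ust-\gamma$, then $\mu_j(\te)-\mu_j\ge\Delta_j/2$. Hence $KL_k(\te\ust_{\cC}\|\te)\ge G_{\cC}$ for all $k\in\cC$. Lemma~\ref{lem:compare} gives $\Gamma_{\cC}(\gamma)\ge G_{\cC}/(2+\rho)$, and Theorem~\ref{th:main}(c) applies.
\end{proof}

We next combine the upper and lower bounds. For a class of models, define
\[
R\ust(T,\Delta):=\sup_{\text{models}}\ \inf_{\text{policies}}\ \sup_{\text{instances with }\Delta_{\min}\ge\Delta}\bE R(T).
\]

\begin{corollary}\label{cor:opt}
Fix $K\ge2$ and the sizes of the clusters. MUCB-D attains each of the following rates.
\begin{enumerate}
\item For the class of models meeting given specifications, $R\ust(T,\Delta)\asymp U_T(\Delta)$ whenever $\sqrt{Q/T}\le\Delta\le1/4$. Also, $R\ust(T,0)\asymp\sqrt{QT}$ whenever $T\ge16Q$.
\item For the class of affine models satisfying \eqref{eq:L} and the first sentence of Assumption~\ref{as:1}, the same holds with
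\[
w_{\cC}(\ell)=\min\big\{|\cC|\,\ell,\ L\big(\log(1+|\cC|/L)+\ell\big)\big\}.
\]
\item Consider the class of \citet{singh}, normalized as in Assumption~\ref{as:1}, with given $d$, given $L\ge8$, and $\rho\le1$. Suppose that $\Delta\le1/\max\{324,L\}$ and $d\log\frac1{18\Delta}\ge\max\{40,4\log L\}$. Put $\bar Q:=\sum_{\cC}\min\{|\cC|,Ld\log\frac1\Delta\}$ and $\ell:=\log(e+T\Delta^2/\bar Q)$. If $T\Delta^2\ge\bar Q$, then
\[
R\ust(T,\Delta)\asymp\frac1\Delta\sum_{\cC}\min\Big\{|\cC|\,\ell,\ L\Big(d\log\frac1\Delta+\ell\Big)\Big\}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 combines Theorems~\ref{th:lower} and~\ref{th:main}; for the gap-free lower bound, take $\Delta=\sqrt{Q/T}$. Changing $\Lambda_{\cC}$ and $H_{\cC}$ by bounded factors changes $Q$, $\ell_T$ and $U_T$ by bounded factors. Part 2 therefore follows by using $\Lambda_{\cC}=8L$ in the upper bound and $\Lambda_{\cC}=L$ in the lower bound.

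For part 3, Lemma~\ref{lem:compare} allows $\Lambda_{\cC}=6L$ and $D_{\cC}(\Delta)\asymp d\log(1/\Delta)$, which gives the upper bound. For the lower bound, use type (G) with $\Lambda_{\cC}=L/2$ and $D_{\cC}=d\log\frac1{18\Delta}\asymp d\log\frac1\Delta$; then $Q\le\bar Q$. Let $\Theta$ be a maximal $9\Delta$-separated subset of a ball of diameter one in $\bR^d$. By comparing volumes, $|\Theta|\ge(18\Delta)^{-d}=e^{D_{\cC}}$. We can thus reparametrize each cluster through a map from $\Theta$ onto its parameter set. The log-likelihood ratios are bounded by $9\Delta$, so \eqref{eq:lip} holds with $L_f=1$. The divergences remain symmetric and satisfy \eqref{eq:L}, so the model belongs to the class.
\end{proof}

To read part 3, take clusters of a common size $m$, a constant $L$, and $D=d\log(1/\Delta)$. While $\ell\le D/m$, the optimal regret has order $M\ell/\Delta$, as for independent arms. For $D/m\le\ell\le D$, it stays at order $KD/\Delta$. The rate $K\ell/\Delta$, at which a cluster costs as much as one arm, begins when $\ell$ reaches order $D$.

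\section{Conclusions}
The cost of a cluster of dependent arms is the smaller of two costs: exploring its arms one at a time, and learning its parameter. For affine clusters the second cost is only logarithmic in the number of arms. MUCB-D attains the minimum at every scale and horizon.

Our optimality statements are up to absolute constants and are worst-case over the models with given parameters. We do not claim the exact Graves--Lai coefficient. The upper bounds also cover $K=1$ and parameters outside the range in (G), but the lower bounds do not. Finally, the nets can be exponentially large, and we leave efficient implementation open.

\begin{thebibliography}{99}\small
\bibitem[Atan et~al.(2015)]{atan} O.~Atan, C.~Tekin and M.~van der Schaar. Global multi-armed bandits with H\"older continuity. \emph{AISTATS}, 2015.
\bibitem[Audibert and Bubeck(2009)]{audibert} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
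\bibitem[Baraud and Birg\'e(2018)]{baraud} Y.~Baraud and L.~Birg\'e. Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.}, 46, 2018.
\bibitem[Birg\'e(1984)]{birge84} L.~Birg\'e. Sur un th\'eor\`eme de minimax et son application aux tests. \emph{Probab. Math. Statist.}, 3, 1984.
\bibitem[Birg\'e(2006)]{birge06} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.
\bibitem[Birg\'e and Massart(1998)]{massart} L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4, 1998.
\bibitem[Chen et~al.(2023)]{chenhe} H.~Chen, Y.~He and C.~Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.
\bibitem[Chen et~al.(2024)]{chenfoster} F.~Chen, D.~J.~Foster, Y.~Han, J.~Qian, A.~Rakhlin and Y.~Xu. Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117, 2024.
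\bibitem[Combes et~al.(2017)]{combes} R.~Combes, S.~Magureanu and A.~Proutiere. Minimal exploration in structured stochastic bandits. \emph{NeurIPS}, 2017.
\bibitem[Degenne and Perchet(2016)]{degenne} R.~Degenne and V.~Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. \emph{ICML}, 2016.
\bibitem[Dong and Ma(2023)]{dong} K.~Dong and T.~Ma. Asymptotic instance-optimal algorithms for interactive decision making. \emph{ICLR}, 2023.
\bibitem[Eldowa et~al.(2023)]{eldowa} K.~Eldowa, E.~Esposito, T.~Cesari and N.~Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. \emph{NeurIPS}, 2023.
\bibitem[Fan(1953)]{fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.
\bibitem[Foster et~al.(2021)]{foster21} D.~J.~Foster, S.~M.~Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
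\bibitem[Foster et~al.(2022)]{foster22} D.~J.~Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem[Garivier et~al.(2019)]{garivier} A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.}, 44, 2019.
\bibitem[Graves and Lai(1997)]{graves} T.~L.~Graves and T.~L.~Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 35, 1997.
\bibitem[Juditsky and Nemirovski(2009)]{juditsky} A.~Juditsky and A.~Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 37, 2009.
\bibitem[Lai and Robbins(1985)]{lai} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6, 1985.
\bibitem[Lattimore and Munos(2014)]{munos} T.~Lattimore and R.~Munos. Bounded regret for finite-armed structured bandits. \emph{NeurIPS}, 2014.
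\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Le~Cam(1973)]{lecam} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.
\bibitem[Mannor and Shamir(2011)]{mannor} S.~Mannor and O.~Shamir. From bandits to experts: on the value of side-observations. \emph{NeurIPS}, 2011.
\bibitem[Pandey et~al.(2007)]{pandey} S.~Pandey, D.~Chakrabarti and D.~Agarwal. Multi-armed bandit problems with dependent arms. \emph{ICML}, 2007.
\bibitem[Singh et~al.(2020)]{singh} R.~Singh, F.~Liu, Y.~Sun and N.~Shroff. Multi-armed bandits with dependent arms. arXiv:2010.09478, 2020. Journal version: \emph{Machine Learning}, 113:45--71, 2024. Statements are quoted from the arXiv version.
\bibitem[Wagenmaker and Foster(2023)]{wagenmaker} A.~Wagenmaker and D.~J.~Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. \emph{COLT}, 2023.
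\bibitem[Wang et~al.(2018)]{wang} Z.~Wang, R.~Zhou and C.~Shen. Regional multi-armed bandits. \emph{AISTATS}, 2018.
\bibitem[Wyner(1975)]{wyner} A.~D.~Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 21, 1975.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{th:lower} (Lower Bound)}\label{app:lower}
In our models a pull produces a bit $\xi\in\{0,1\}$ and a symbol $S$ from a finite alphabet. The reward is $\xi\pm e(S)$, where the sign is an independent fair coin and $e$ is a fixed injection into $(0,1/2)$. The reward determines $(\xi,S)$ and has mean $\bE\xi$. It lies in an interval of length two, so Hoeffding's lemma gives the sub-Gaussian condition. Divergences between rewards equal those between the pairs $(\xi,S)$.

The cluster $\cC_0$ has a single parameter value. One of its arms has mean $1/2$ and the others have mean $1/4$. Every other cluster $\cC$ has \emph{null} parameters, under which all its arms have mean $1/2-\delta_{\cC}$. It also has parameters that \emph{favor} an arm $i$, under which the mean of that arm is raised to $1/2+\delta_{\cC}$. The set $\cI_0$ consists of the instances in which all these clusters are null, and $\cI$ also contains those in which exactly one of them favors an arm. The claims about gaps follow.

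Fix $\cC\ne\cC_0$ and drop its subscript. Put
\[
m:=|\cC|,\qquad N:=N_{\cC}(T),\qquad N_i:=N_i(T),\qquad n:=\bE_0N,\qquad \ell:=\log(T\delta/\bar R)\ge\log64 .
\]
Let $\bP_0$ be the law under a uniform instance from $\cI_0$. Let $\bP_i$ be the same, except that the parameter of $\cC$ is uniform among those favoring $i$. Since $\delta n\le\bar R$, we have $\bP_0(N>T/2)\le1/32$. We use the inequalities $2s\le\log\frac{1+s}{1-s}\le2.2s$ for $s\in[0,1/2]$. They show that the divergence between bits with means $1/2\pm\delta$ is at most $9\delta^2$.

\begin{lemma}\label{lem:change}
Let $E\subset\{N\le T/2\}$, and let $\bP'$ be a law with $\bP'(E)\ge1/2$. On any $\sigma$-algebra containing $E$, we have $KL(\bP'\|\bP_i)\ge\ell/4>1$.
\end{lemma}
\begin{proof}
Under $\bP_i$ the regret on $E$ is at least $T\delta/2$, so $\bP_i(E)\le2e^{-\ell}$. By data processing,
\[
KL(\bP'\|\bP_i)\ge\bP'(E)\log\frac1{\bP_i(E)}-\log2\ge\frac{\ell-\log8}2\ge\frac\ell4.\qedhere
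\]
\end{proof}

\subsection{Clusters of Type (G)}
\emph{Construction.} Put
\[
\eta:=\frac{4\delta}{\sqrt\Lambda}\le\frac12,\quad q:=\lceil20D\rceil,\quad n_0:=\Big\lfloor\frac D{4\eta^2}\Big\rfloor,\quad n_1:=\lfloor e^{D/2}\rfloor,\quad m':=\min\{m,n_1-1\}.
\]
A word $z\in\{-1,1\}^q$ generates a symbol $S=(j,s)$, where $j$ is uniform on $\{1,\dots,q\}$ and $s\in\{-1,1\}$ has conditional mean $\eta z_j$. We claim that there are sets $\cZ_0,\dots,\cZ_{m'}$ of $n_1$ words each, such that any two of the words differ in at least $q/4$ places and
\begin{align}\label{eq:tv}
\frac1{m'}\sum_{i=1}^{m'}\mathrm{TV}(\pi_0,\pi_i)\le\frac1{64}.
\end{align}
Here $\pi_i$ is the law of $n_0$ symbols generated by a single uniform word from $\cZ_i$.

To see this, draw all the words independently and uniformly. There are at most $e^D$ of them. By Hoeffding's inequality, the distance property fails with probability at most $e^{2D-q/8}\le e^{-20}$. Let $p_z$ be the density of $n_0$ symbols from $z$, relative to the uniform law. Then $\int p_z^2=(1+\eta^2)^{n_0}\le e^{D/4}$. The densities of $\pi_0$ and $\pi_i$ are independent averages of $n_1$ independent copies of $p_z$. Their expected squared $L^2$ distance is therefore at most $2e^{D/4}/n_1\le4e^{-D/4}$, and so $\bE\,\mathrm{TV}(\pi_0,\pi_i)\le e^{-D/8}\le e^{-5}$. By Markov's inequality, \eqref{eq:tv} fails with probability at most $64e^{-5}<1/2$. This proves the claim.

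Number the arms of the cluster $1,\dots,m$, and let $\Theta:=\bigcup_i\cZ_i$. Words in $\cZ_0$ are null, and words in $\cZ_i$ favor arm $i$. Under $z$, every arm emits a symbol generated by $z$ and an independent bit with the prescribed mean.

\emph{Verifying the assumptions.} Assumption~\ref{as:2} holds with $\cN_x=\Theta$, because $|\Theta|\le e^D$. Let two words differ in a fraction $\phi\ge1/4$ of the places. The squared Hellinger distance between their symbols is
\[
\phi\big(2-2\sqrt{1-\eta^2}\big)\ge\eta^2/4=4\delta^2/\Lambda .
\]
Means differ by at most $2\delta$, so \eqref{eq:Lambda} holds. The divergence between the symbols is $\phi\eta\log\frac{1+\eta}{1-\eta}$. It is the same for all arms and lies in $[8\delta^2/\Lambda,36\delta^2/\Lambda]$. The bit adds at most $9\delta^2$, so \eqref{eq:L} holds with $1+9\Lambda/8\le2\Lambda$. Both divergences are symmetric. The log-likelihood ratios are bounded by $2.2(\eta+2\delta)\le9\delta$.

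\emph{First bound.} Choose $i\le m'$ with $\bE_0N_i\le n/m'$. Joint convexity and the chain rule for divergence \citep[Lemma 15.1]{lattimore} show that, on the observed history,
\[
KL(\bP_0\|\bP_i)\le9\delta^2n/m'+36\delta^2n/\Lambda .
\]
Lemma~\ref{lem:change}, with $\bP'=\bP_0$ and $E=\{N\le T/2\}$, gives
\begin{align}\label{eq:G1}
n\delta^2\ge\min\{m',\Lambda\}\,\ell/180.
\end{align}

\emph{Second bound.} Suppose that $n\delta^2\le\Lambda D/512$, so that $\lfloor8n\rfloor\le n_0$. By \eqref{eq:tv}, the average over $i\le m'$ of $m'\bE_0N_i/n+64\,\mathrm{TV}(\pi_0,\pi_i)$ is at most two. Hence some $i$ has $\bE_0N_i\le2n/m'$ and $\mathrm{TV}(\pi_0,\pi_i)\le1/32$. Let
\[
E:=\big\{N\le\min\{8n,T/2\},\ N_i\le16n/m'\big\}.
\]
Markov's inequality gives $\bP_0(E)\ge1-\frac18-\frac1{32}-\frac18=\frac{23}{32}$.

Generate in advance one list of symbols for the cluster and one list of bits for each arm. Each pull reads the next unused entries. Under both $\bP_0$ and $\bP_i$ these lists are independent of each other, because the means are constant on each set $\cZ_k$. Let $\bP'$ draw the symbols as under $\bP_i$ and everything else as under $\bP_0$.

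The event $E$ depends on the list of symbols only through its first $n_0$ entries. Thus $\bP'(E)\ge\frac{23}{32}-\frac1{32}>\frac12$. The laws $\bP'$ and $\bP_i$ differ only in the bits of arm $i$, and $E$ depends only on the first $\lfloor16n/m'\rfloor$ of those. Lemma~\ref{lem:change} gives $144\delta^2n/m'\ge\ell/4$. In all cases, therefore,
\begin{align}\label{eq:G2}
n\delta^2\ge\min\{\Lambda D,m'\ell\}/576.
\end{align}

Together, \eqref{eq:G1} and \eqref{eq:G2} give $n\delta^2\gtrsim\min\{m'\ell,\Lambda(D+\ell)\}$. If $m'<m$, then $m'\ge e^{D/2}-2\ge e^{D/4}(D+1)\ge\Lambda(D+1)$, and the minimum equals its second term. So $m'$ may be replaced by $m$, which proves \eqref{eq:lowerN}.

\subsection{Clusters of Type (A)}
\emph{Construction.} Let $\te_0$ be the law on $\{0,1\}^m$ with independent coordinates of mean $1/2-\delta$. Let $\te_i$ be the same, except that coordinate $i$ has mean $1/2+\delta$. These are the null parameter and the parameter favoring $i$, and $\Theta$ is their convex hull. A pull of arm $j$ draws $\omega\sim\te$ and emits the bit $\omega_j$. The symbol is $\omega$ with probability $1/\Lambda$, and is blank otherwise.

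This cluster is affine. For all arms $i,j$ we have $|\mu_i(\te)-\mu_i(\te')|\le\mathrm{TV}(\te,\te')\le h(\te,\te')$ and $h_j(\te,\te')^2\ge h(\te,\te')^2/\Lambda$, which gives \eqref{eq:Lambda}. Also $KL(\te\|\te')/\Lambda\le KL_j(\te\|\te')\le KL(\te\|\te')$, which gives \eqref{eq:L} with $L=\Lambda$.

\emph{First bound.} For an arm with $\bE_0N_i\le n/m$, the chain rule gives $KL(\bP_0\|\bP_i)\le9\delta^2n(1/m+1/\Lambda)$ on the observed history. By Lemma~\ref{lem:change},
\begin{align}\label{eq:A1}
n\delta^2\ge\min\{m,\Lambda\}\,\ell/72.
\end{align}

\emph{Second bound.} Put $\alpha:=m/\Lambda$ and $v:=n\delta^2/\Lambda$. It remains to show that $v\gtrsim\log(1+\alpha)$. If $\alpha<4096$, this follows from \eqref{eq:A1}, since $\Lambda\log(1+\alpha)\le\min\{m,9\Lambda\}$. Suppose, for a contradiction, that $\alpha\ge4096$ and $v\le(\log\alpha)/1000$.

Generate in advance the coins that decide whether a symbol is blank, one list of vectors for the non-blank pulls, and one list of bits for the blank pulls of each arm. Let $F$ be the event that $N\le\min\{8n,T/2\}$ and that at most $n_2:=\lfloor8n/\Lambda\rfloor$ vectors are read. The expected number read under $\bP_0$ is $n/\Lambda$, so $\bP_0(F)\ge23/32$. Put $E_i:=F\cap\{N_i\le1/(9\delta^2)\}$. On $F$, at most $72n\delta^2$ arms violate the second condition, and hence
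\[
\frac1m\sum_i\bP_0(F\setminus E_i)\le\frac{72v}\alpha .
\]

Let $\bP_i'$ draw the vectors from $\te_i$ and everything else as under $\bP_0$. Let $W_i$ be the likelihood ratio of $\te_i$ to $\te_0$ on the first $n_2$ vectors, so that $\bP_i'(E_i)=\bE_0[W_i\mathbf 1_{E_i}]$. The variable $W_i$ involves only coordinate $i$. Under $\bP_0$ the $W_i$ are therefore independent with mean one, and
\[
\bE_0W_i^2=\Big(1+\frac{4\delta^2}{1/4-\delta^2}\Big)^{n_2}\le e^{22\delta^2n_2}\le e^{176v}.
\]
Applying the Cauchy--Schwarz inequality to each error term,
\begin{align*}
\frac1m\sum_i\bP_i'(E_i)&\ge\bP_0(F)-\bE_0\Big|\frac1m\sum_iW_i-1\Big|-\frac1m\sum_i\bE_0[W_i\mathbf 1_{F\setminus E_i}]\\
&\ge\frac{23}{32}-\frac{e^{88v}}{\sqrt m}-e^{88v}\sqrt{\frac{72v}\alpha}
\ \ge\ \frac{23}{32}-\frac{2e^{124v}}{\sqrt\alpha}\ \ge\ \frac{23}{32}-2\alpha^{-1/3}\ >\ \frac12 .
\end{align*}
So $\bP_i'(E_i)>1/2$ for some $i$. The laws $\bP_i'$ and $\bP_i$ differ only in the list of bits of arm $i$, and $E_i$ depends only on its first $\lfloor1/(9\delta^2)\rfloor$ entries. The divergence on these entries is at most one, which contradicts Lemma~\ref{lem:change}. This proves \eqref{eq:lowerN} for type (A).

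\subsection{From Plays to Regret}
Now put $\ell:=\ell_T(\Delta)$. Take $\delta_{\cC}=\Delta$ for all clusters, and let $\cC_0$ minimize $w_{\cC}(\ell)$. Set $\bar R:=T\Delta e^{-\ell/2}/64$. Since $T\Delta^2\ge Q$, we have $T\Delta^2/Q\ge e^\ell/4$. With \eqref{eq:concave}, this gives
\[
\bar R\ge\frac{Qe^{\ell/2}}{256\Delta}\ge\frac{Q\ell}{256\Delta}\ge\frac{U_T(\Delta)}{256}.
\]
If the regret exceeds $\bar R$ somewhere on $\cI$, we are done. Otherwise \eqref{eq:lowerN} applies to every $\cC\ne\cC_0$, with $\log(T\Delta/\bar R)\ge\ell/2$. As $w_{\cC}(\ell/2)\ge w_{\cC}(\ell)/2$ and $K\ge2$, we get
\[
\bE_0R(T)\gtrsim\frac1\Delta\sum_{\cC\ne\cC_0}w_{\cC}(\ell)\ge\frac12U_T(\Delta).
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{th:conc} (Concentration)}\label{app:conc}
We drop the subscript $\cC$ from $\te\ust_{\cC}$, $\uh_{\cC}$ and $\Lambda_{\cC}$, and write $D:=D_{\cC}(x)$. We repeatedly use Ville's inequality: a non-negative supermartingale that starts at one ever exceeds $e^z$ with probability at most $e^{-z}$.

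\emph{The first statistic.} Put $\lambda:=x/4$. By Assumption~\ref{as:1}, $\exp Z^{\rm own}_t(\te\ust)$ is a supermartingale, which gives \eqref{eq:valid}. For the same reason,
\[
Y_i:=\sup_{t\ge0}\sum_{s\le t:\,u(s)=i}\Big[\frac\lambda2(y(s)-\mu_i)-\frac{\lambda^2}8\Big]
\]
exceeds $z$ with probability at most $e^{-z}$. A witness has $\mu_i(\te)-\mu_i\ge\lambda$, so
\[
Z^{\rm own}_t(\te)\ge\frac{\lambda^2N_i(t)}2-\lambda\sum_{s\le t:\,u(s)=i}(y(s)-\mu_i)\ge\frac{\lambda^2N_i(t)}4-2Y_i .
\]
This is \eqref{eq:own}.

\emph{The second statistic.} Put $a\ust:=a_x(\te\ust)$. For every $j\in\cC$ and $b\in\cN_x$, we have $h_j(\te\ust,a\ust)\le r$ and $h_j(a\ust,b)\ge\uh(a\ust,b)$. By Lemma~\ref{lem:robust}, $\exp V_t(a\ust,b)$ is a supermartingale. A union bound, with the points $b$ grouped by the value of $k(a\ust,b)$, gives
\[
\bP\Big(\sup_tZ^{\rm net}_t(\te\ust)>z\Big)\le\sum_{k\ge1}e^{Dk^2}e^{-z-2Dk^2}\le e^{-z}.
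\]
Let $Y_{\cC}$ be the positive part of this supremum.

Let $\te$ be a witness, and put $a:=a_x(\te)$ and $\delta:=\uh(a,a\ust)$. By \eqref{eq:Lambda}, $\uh(\te\ust,\te)\ge x/(4\sqrt\Lambda)=10r$. The triangle inequality for each $h_j$ then gives
\[
\delta\ge\uh(\te\ust,\te)-2r\ge0.8\,\uh(\te\ust,\te)\ge8r .
\]
In particular $k(a,a\ust)\le9\delta/(8r)$. Choose $b=a\ust$ in $Z^{\rm net}_t(\te)$ and $b=a$ in $Z^{\rm net}_t(\te\ust)$. Since $\zeta_j$ is antisymmetric in its two parameters, the observations cancel in the sum:
\[
Z^{\rm net}_t(\te)+Z^{\rm net}_t(\te\ust)\ge N_{\cC}(t)\frac{\delta^2-9r^2}{64}-4Dk(a,a\ust)^2\ge\delta^2\Big(\frac{N_{\cC}(t)}{75}-\frac{6D}{r^2}\Big).
\]
If $Z^{\rm net}_t(\te)\le\beta$, the left side is at most $\beta+Y_{\cC}$. Rearranging and using $75/0.64<120$ gives \eqref{eq:net}.

\emph{The third statistic.} Since $\te\ust\in A_{k(\te\ust)}$, the first inequality in \eqref{eq:g} gives \eqref{eq:valid}. For a witness, $8\mu_i(\te)/x$ lies in $[8\mu_i/x+2,\,8\mu_i/x+4)$. So $k(\te)$ takes at most three values over all witnesses. For each of these values $k$, the set $A_k$ is non-empty and $\te\ust\in B_k$. Let $Y_i'$ be the maximum over them of
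\[
\sup_{t\ge0}\sum_{s\le t:\,u(s)\in\cC}\Big[\frac{x^2}{256\Lambda}-g_{k,u(s)}(y(s))\Big],
\]
with $Y_i':=0$ if there is no witness. The second inequality in \eqref{eq:g} gives $\bP(Y_i'>z)\le3e^{-z}$. Finally, $Z^{\rm aff}_t(\te)\ge N_{\cC}(t)x^2/(256\Lambda)-Y_i'$, which is \eqref{eq:aff}.\qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
\emph{Part 1.} We have $uc_i(t)\ge uc_{i\ust}(t)\ge\mu\ust-X\ust_t/2>\mu\ust-\gamma/2$. Hence some $\te$ satisfies
\[
\mu_i(\te)-\tfrac12X_{i,t}(\te)>\mu\ust-\gamma/2\ge\mu_i+\Delta_i/2 .
\]
The difference $\mu_i(\te)-\mu_i$ lies in $(0,1]$, so $\te$ is an $x$-witness for exactly one scale $x$. This scale satisfies $x>2(\mu_i(\te)-\mu_i)>\Delta_i+X_{i,t}(\te)$. Thus $x>\Delta_i$, and $\te$ is not rejected at scale $x$.

\emph{Part 2.} For $t>\tau_x$, \eqref{eq:valid} gives $\bP(X\ust_t=x)\le3(\tau_x/t)^2$. Since $\sum_{t>\tau}t^{-2}\le2/\tau$ for every $\tau>0$, we obtain $\bE I_x\le7\tau_x$.

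\emph{Part 3.} Put $\ell:=\ell_T(x)\ge1$, $\beta:=2\ell$ and $J:=J_{\cC,x}(T)$. In a round $t$ counted by $J$, some witness for the played arm has all its statistics at most $\beta$ at time $t-1$. Note also that $1\le16/x^2$.

By \eqref{eq:own}, arm $i$ is played in at most $n_i:=1+64(\beta+2Y_i)/x^2$ of these rounds. We have $(\bE n_i^2)^{1/2}\lesssim\ell/x^2$, and so
\[
\bE J\lesssim|\cC|\,\ell/x^2 .
\]

Suppose that $D_{\cC}(x)<\infty$. A witness satisfies $\uh_{\cC}(\te\ust_{\cC},\te)^2\ge x^2/(16\Lambda_{\cC})$, and each counted round increases $N_{\cC}$ by one. Hence \eqref{eq:net} gives
\[
\bE J\lesssim\Lambda_{\cC}(D_{\cC}(x)+\ell)/x^2 .
\]

Suppose that $\cC$ is affine, and put $z:=2\log(1+|\cC|/\Lambda_{\cC})$. We apply \eqref{eq:aff} to the arms with $Y_i'\le z$ and \eqref{eq:own} to the others:
\[
J\le1+\frac{256\Lambda_{\cC}(\beta+z)}{x^2}+\sum_{i\in\cC}\mathbf 1\{Y_i'>z\}\,n_i .
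\]
By the Cauchy--Schwarz inequality, the last sum has expectation $\lesssim|\cC|e^{-z/2}\ell/x^2\le\Lambda_{\cC}\ell/x^2$. Therefore
\[
\bE J\lesssim\Lambda_{\cC}\big(\log(1+|\cC|/\Lambda_{\cC})+\ell\big)/x^2 .
\]
The smallest of the applicable bounds is $w_{\cC}(x,\ell)/x^2$.\qed

\section{Some Auxiliary Results}\label{app:aux}
The first two lemmas are versions of known testing inequalities \citep{baraud,birge84}. We prove them with the constants used above. Both proofs use $e^s\le1+s+s^2$ for $|s|\le1$.

\begin{lemma}\label{lem:robust}
For densities $f,p,q$ and $\zeta:=(\sqrt q-\sqrt p)/(\sqrt q+\sqrt p)$,
\[
\int e^{\zeta/16}f\,d\nu\le\exp\Big(\frac{9h(f,p)^2-h(p,q)^2}{128}\Big).
\]
\end{lemma}
\begin{proof}
Write $a=\sqrt p$, $b=\sqrt q$, $c=\sqrt f$ and $v=(a+b)/2$. Then $|\zeta|\le1$, $2v\zeta=b-a$, and $\int\zeta v^2=\frac14\int(q-p)=0$. Expanding $c^2$ around $v$ gives
\[
\int\zeta f=\int\zeta(c-v)^2+\langle b-a,c-v\rangle\le\|c-v\|^2+\langle b-a,c-v\rangle=\|c-a\|^2-\tfrac14\|b-a\|^2 .
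\]
Also $|\zeta|c\le|c-a|+|b-a|$, so $\int\zeta^2f\le2\|c-a\|^2+2\|b-a\|^2$. The claim follows by substituting these bounds into $\int e^{\zeta/16}f\le1+\frac1{16}\int\zeta f+\frac1{256}\int\zeta^2f$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $\mathcal P$ and $\mathcal Q$ be non-empty convex sets of densities with $h(p,q)\ge\delta$ for all $p\in\mathcal P$ and $q\in\mathcal Q$. There is a bounded function $g$ with $\int e^gp\,d\nu\le1$ on $\mathcal P$ and $\int e^{-g}q\,d\nu\le e^{-\delta^2/4}$ on $\mathcal Q$.
\end{lemma}
\begin{proof}
The set of functions with $|\zeta|\le1$ is convex and weakly compact in $L^2(\nu)$. On it, define
\[
F(\zeta;p,q):=\int(\zeta+\zeta^2)p\,d\nu+\int(-\zeta+\zeta^2)q\,d\nu .
\]
This function is affine in $(p,q)$. It is convex in $\zeta$ and norm-continuous by dominated convergence, so it is weakly lower semicontinuous. For fixed $(p,q)$, the choice $\zeta=(q-p)/(2(p+q))$ gives
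\[
F=-\frac14\int\frac{(p-q)^2}{p+q}\,d\nu\le-\frac{\delta^2}4 .
\]
The minimax theorem of \citet{fan} states that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second. Hence one $\zeta$ satisfies $F(\zeta;p,q)\le-\delta^2/4$ for all $(p,q)$. Put $s:=\sup_{p\in\mathcal P}\int(\zeta+\zeta^2)p$ and $g:=\zeta-s$. Then $\int e^gp\le e^{-s}(1+s)\le1$, and $\int e^{-g}q\le e^s(1-s-\delta^2/4)\le e^{-\delta^2/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The variational formula for the divergence and the sub-Gaussian condition give $\lambda(\mu_i(\te)-\mu_i(\te'))\le KL_i(\te\|\te')+\lambda^2/2$ for every $\lambda$. Optimizing over $\lambda$ and using \eqref{eq:L}, we get
\begin{align}\label{eq:transport}
|\mu_i(\te)-\mu_i(\te')|^2\le2L\cdot KL_j(\te\|\te')\qquad\text{for all } i,j\in\cC .
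\end{align}

For part 1, we use the inequality $KL(p\|q)\le(2+\log\|p/q\|_\infty)\,h(p,q)^2$ \citep[Lemma 5]{massart}. With \eqref{eq:lip} it gives $KL_j\le(2+\rho)h_j^2$, and \eqref{eq:transport} then gives the value of $\Lambda_{\cC}$. Next,
\[
|\sqrt p-\sqrt q|=(\sqrt p+\sqrt q)\tanh\big(\tfrac14|\log(p/q)|\big),
\]
so $h_j(\te,\te')\le L_f\|\te-\te'\|/2$. A maximal $(2r/L_f)$-separated subset of $\Theta$ therefore satisfies Assumption~\ref{as:2}.1. By comparing volumes, it has at most $(1+\rho/r)^d$ points, which gives the value of $D_{\cC}(x)$.

For part 2, let $\bar\te:=(\te+\te')/2$, $p:=f_j(\cdot,\te)$ and $q:=f_j(\cdot,\te')$. Bounding the KL-divergence by the $\chi^2$-divergence,
\[
KL_j(\te\|\bar\te)\le\int\frac{(p-q)^2}{2(p+q)}\,d\nu\le h_j(\te,\te')^2 .
\]
Since $\mu_i(\te)-\mu_i(\te')=2(\mu_i(\te)-\mu_i(\bar\te))$, applying \eqref{eq:transport} to the pair $(\te,\bar\te)$ gives \eqref{eq:Lambda} with $\Lambda_{\cC}=8L$.
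\end{proof}

\end{document}
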